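# The Deviance of Graphical Learning Algorithms That Minimize a Penalized Risk

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider graphical learning algorithms which, for each value of the unstable parameter, return the unique minimizer of a penalized empirical risk with loss in $[0,1]$ and have uniform stability $\beta$. No convexity is assumed. Suppose that the loss and the penalty are 1-Lipschitz in the unstable parameter, and that $N$ balls of radius $\epsilon$ cover the unstable space. For large sample size $n$ and $p=\ln(N/\delta)\ge\ln^4n$, we show that the worst-case risk deviance at confidence $1-\delta\ge1/2$ is of order
$$\min\{1,\ (\beta+n^{-1/2})\sqrt p+\sqrt{\beta n\epsilon}+\epsilon\}.$$
For smaller $p$ the upper bound holds with an added term $\beta\ln^2n$. The optimal bound for general stable algorithms has $\beta p$ in place of $\beta\sqrt p$.

**Keywords** Stability · Risk minimization · Lower bounds

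## 1 Introduction

Hush, Scovel and Steinwart (2007) bound the deviance between true and empirical risk for *graphical* algorithms which become uniformly stable once a parameter is held fixed. Their method is a union bound over an $\epsilon$-net of that parameter. Let $N$ be the size of the net, $\beta$ the stability and $p=\ln(N/\delta)$. The best current bound for stable algorithms is due to Nguyen-Cung and Nguyen (2026a), following Feldman and Vondrák (2019) and Bousquet et al. (2020). With it the method gives deviance of order $\beta p+\sqrt{p/n}+\epsilon$. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) show that the term $\beta p$ is necessary for general stable algorithms, already when $N=1$.

The basic example of Hush et al. is joint minimization of a criterion, but their general theorems make no use of minimization. Here we determine what can be gained from it when the criterion is a penalized empirical risk with bounded loss. For large $n$ and $p\ge\ln^4n$, the term $\beta p$ can be lowered to $\beta\sqrt p$, and an example shows that it can be lowered no further. We also treat the weaker continuity condition which their closing discussion attributes to a referee. Under that condition their covering inequality fails, even for joint minimizers. Stability restores a bound of the same kind at an added cost of order $\sqrt{\beta n\epsilon}$, and this cost is necessary. Section 2 states the theorems and Sect. 3 proves them.

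## 2 Results

Let $P$ be a probability measure on a standard Borel space $Z$, and let $T=(z_1,\dots,z_n)$ with $n\ge2$. We identify tuples with their empirical measures and write $Qf=\int f\,dQ$. The model space is a product $\mathcal U\times\mathcal S$ of an unstable and a stable space. Given a loss $L:(\mathcal U\times\mathcal S)\times Z\to[0,1]$ and a penalty $\Omega:\mathcal U\times\mathcal S\to\mathbb R$, put
$$\mathcal R_{L,Q}(u,s):=Q\,L((u,s),\cdot),\qquad J_T(u,s):=\Omega(u,s)+\mathcal R_{L,T}(u,s).$$
All quantities that occur are assumed measurable. This is automatic in our examples, where $Z$ is finite. The letter $C$ denotes universal constants.

**Definition 2.1** The criterion $J$ is *partially $\beta$-stable*, where $0<\beta\le1$, if every $J_T(u,\cdot)$ has a unique minimizer $A^u_T$ and
$$\|L((u,A^u_T),\cdot)-L((u,A^u_{T'}),\cdot)\|_\infty\le\beta$$
for all $u$ and all $T,T'\in Z^n$ that differ in one entry.

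Stability under deletion of a point, as in Bousquet and Elisseeff (2002), implies this inequality with twice the constant. Any rule $T\mapsto\hat u_T$ defines a graphical algorithm $(\hat u_T,A_T^{\hat u_T})$, and every joint minimizer of $J_T$ has this form. Its deviance is $\Delta_T(\hat u_T)$, where
$$\Delta_T(u):=\mathcal R_{L,P}(u,A^u_T)-\mathcal R_{L,T}(u,A^u_T).$$

**Definition 2.2** The criterion is *Lipschitz* for a pseudometric $d$ on $\mathcal U$ if for all $u,u',s,z$,
$$|L((u,s),z)-L((u',s),z)|\le d(u,u'),\qquad|\Omega(u,s)-\Omega(u',s)|\le d(u,u').$$

This is the referee's condition, extended to the penalty. Hush et al. instead assume continuity of the loss of the *trained* model $(u,A_T^u)$, and they verify it for support vector machines by strong convexity. Our first result obtains a substitute from stability alone.

**Theorem 2.3** *Let $J$ be partially $\beta$-stable and Lipschitz. If $d(u,u')\le\epsilon$, then for all $P$ and $T$,*
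$$|\Delta_T(u)-\Delta_T(u')|\le4\sqrt{\beta n\epsilon}+6\epsilon+2\beta .$$

Let $N(\mathcal U,d,\epsilon)$ be the least number of closed $\epsilon$-balls that cover $\mathcal U$.

**Theorem 2.4** *Let $J$ be partially $\beta$-stable and Lipschitz. Let $\epsilon\ge0$, $N\ge N(\mathcal U,d,\epsilon)$, $0<\delta\le1/2$ and $p:=\ln(N/\delta)$. For every $P$, with probability at least $1-\delta$ over $T\sim P^n$,*
$$\sup_{u\in\mathcal U}|\Delta_T(u)|\le C\Big(\beta\min\big\{\sqrt{p\ln n},\ \sqrt p+\ln^2n\big\}+\sqrt{p/n}+\sqrt{\beta n\epsilon}+\epsilon\Big).\tag{1}$$

**Remark 2.5** Suppose $\mathcal U$ is the unit ball of a $k$-dimensional normed space, $\beta=n^{-1/2}$, and $\delta$ is fixed. With $\epsilon=\beta/n$, the bound (1) tends to zero whenever $k\ln n=o(n)$. The bound $\beta p+\sqrt{p/n}+\epsilon$ requires $k=o(\sqrt n)$. The case $N=1$ of (1) applies to every uniformly stable penalized risk minimizer with a unique solution and loss in $[0,1]$.

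The next example adapts the unseen coordinate of Shalev-Shwartz et al. (2009) and explains the term $\sqrt{\beta n\epsilon}$.

**Example 2.6** Let $\mathcal U=\{1,\dots,2^n\}$, with distinct points at distance $\epsilon>0$, so that $N(\mathcal U,d,\epsilon)=1$. Let $P$ be uniform on $\{0,1\}^{\mathcal U}$, let $\rho=\min\{1,\sqrt{\beta n\epsilon}\}$, and put
$$\mathcal S=\{s\in\mathbb R_+^{\mathcal U}:\|s\|_1\le\rho\},\qquad L((u,s),z)=\langle s,z\rangle,\qquad\Omega(u,s)=\frac{\|s-\rho e_u\|_2^2}{2\beta n}.$$
Changing $u$ changes $\Omega$ by at most $\rho^2/(\beta n)\le\epsilon$, so $J$ is Lipschitz. If $c_u$ sample points have a one in coordinate $u$, then $A_T^u=(\rho-\beta c_u)_+e_u$, so $J$ is partially $\beta$-stable.

With probability at least $1-1/e$ some $c_u$ is zero. Every joint minimizer is then of the form $(u,\rho e_u)$ with $c_u=0$, and it has deviance $\rho/2$.

For $\beta=1$ and $\epsilon=1/n$ this deviance is $1/2$, while each fixed $u$ has deviance zero with probability $1-2^{-n}$. Thus Theorem 2.4 of Hush et al. does not remain true under Definition 2.2.

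We now state the lower bound.

**Theorem 2.7** *There is a universal $n_0$ with the following property. Let $n\ge n_0$, $0<\beta\le1$, $\epsilon\ge0$, $N\in\mathbb N$ and $0<\delta\le1/2$, and suppose $p:=\ln(N/\delta)\ge\ln^4n$. Then there are a distribution $P$ on a finite set and a partially $\beta$-stable Lipschitz criterion, with $\mathcal U$ finite and $N(\mathcal U,d,\epsilon)\le N$, such that with probability greater than $\delta$ every joint minimizer $(\hat u,A_T^{\hat u})$ satisfies*
$$\Delta_T(\hat u)\ge C^{-1}\min\big\{1,\ (\beta+n^{-1/2})\sqrt p+\sqrt{\beta n\epsilon}+\epsilon\big\}.\tag{2}$$

Since $|\Delta_T|\le1$, the bounds (1) and (2) agree up to a universal factor in this range.

## 3 Proofs

When $u$ is fixed we abbreviate
$$s_T=A_T^u,\quad\ell_s=L((u,s),\cdot),\quad\ell_T=\ell_{s_T},\quad F_T=nJ_T(u,\cdot),\quad V_T=\min F_T,\quad B_T=F_T-V_T .$$
By uniqueness, $s_T$ does not depend on the order of $T$. We write $\operatorname{osc}g=\sup g-\inf g$.

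The first lemma says that stability forces a form of quadratic growth. It is a discrete relative of the link between tilt stability and growth in Drusvyatskiy and Lewis (2013).

**Lemma 3.1** *If $B_T(s)\le B$ and $g=\ell_s-\ell_T$, then for every $z\in Z$,*
$$Tg-g(z)\le2\sqrt{\beta B}+2\beta+B/n.$$

*Proof* Let $1\le r\le n$, and let $x_1,\dots,x_r$ be the $r$ entries of $T$ at which $g$ is largest. Replace them by $z$ one at a time, obtaining $T=T_0,T_1,\dots,T_r$. Evaluating both criteria at $s_{T_i}$ gives
$$V_{T_i}-V_{T_{i-1}}\ge\ell_{T_i}(z)-\ell_{T_i}(x_i)\ge\ell_T(z)-\ell_T(x_i)-2\beta i .$$
Summation yields $B_{T_r}(s_T)\le\beta r(r+1)$. Hence
$$-\beta r(r+1)\le F_{T_r}(s)-F_{T_r}(s_T)=B_T(s)+rg(z)-\sum_ig(x_i)\le B-r\big(Tg-g(z)\big).$$
So $Tg-g(z)\le B/r+\beta(r+1)$. Take $r=\min\{n,\max\{1,\lceil\sqrt{B/\beta}\,\rceil\}\}$. □

*Proof of Theorem 2.3* We have $|J_T(u,\cdot)-J_T(u',\cdot)|\le2\epsilon$. In the problem with parameter $u$, the point $s=A_T^{u'}$ therefore has $B_T(s)\le4n\epsilon$. The function
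$$f=L((u',A_T^{u'}),\cdot)-L((u,A^u_T),\cdot)$$
is uniformly within $\epsilon$ of $\ell_s-\ell_T$. Lemma 3.1 gives $Tf-f(z)\le4\sqrt{\beta n\epsilon}+2\beta+6\epsilon$. Exchanging $u$ and $u'$ gives the same bound for $f(z)-Tf$. Integrate over $z\sim P$. □

Changing $k$ sample points can move the loss by $\beta k$. We next show that for a minimizer, overwriting $k$ random points by other sample points costs only $\beta\sqrt k$ in oscillation. Put $i'=n+1-i$. For $I\subset\{1,\dots,\lfloor n/2\rfloor\}$, let $T^I$ be $T$ with $z_{i'}$ overwritten by $z_i$ for every $i\in I$.

**Lemma 3.2** *Let $|I|=k\ge1$, and let the law of $T$ be invariant under each transposition $(i\ i')$ with $i\in I$. Put $g=\ell_{T^I}-\ell_T$ and $\Gamma=B_T(s_{T^I})+B_{T^I}(s_T)$. Then*
$$\mathbb E\,\Gamma\le2\beta k,\qquad\mathbb E(\operatorname{osc}g)^4\le C\beta^4k^2 .$$

*Proof* The penalties cancel in $\Gamma$, so
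$$0\le\Gamma=n(Tg-T^Ig)=\sum_{i\in I}\big(g(z_{i'})-g(z_i)\big)\le2\beta k^2\le\beta n^2 .$$
Apply Lemma 3.1 at $T$ and at $T^I$ and add the results. Since $\Gamma/n\le\sqrt{\beta\Gamma}$, we get
$$\operatorname{osc}g\le5\sqrt{\beta\Gamma}+4\beta.\tag{3}$$

By invariance we may fix the sample and transpose each pair according to an independent fair sign $\sigma_i$. Then $g=g_\sigma$ and
$$\Gamma=\sum_i\sigma_i\gamma_i,\qquad\gamma_i=g_\sigma(z_{i'})-g_\sigma(z_i).$$
Flipping a sign changes two entries of $T^I$, and so changes each $\gamma_i$ by at most $4\beta$. Let $\bar\gamma_i$ be the average of $\gamma_i$ over $\sigma_i$. Then $|\Gamma-\sum\sigma_i\bar\gamma_i|\le2\beta k$ and $\mathbb E\sigma_i\bar\gamma_i=0$, which proves the first claim.

For the second we use a second moment computation of the kind found in Feldman and Vondrák (2018). By (3) and the first claim, $\mathbb E\bar\gamma_i^2\le\mathbb E(\operatorname{osc}g)^2\le C\beta^2k$. For $i\ne j$, fix the other signs and write $\bar\gamma_i=a+b\sigma_j$ and $\bar\gamma_j=a'+b'\sigma_i$, where $|b|,|b'|\le2\beta$. The mean of $\sigma_i\sigma_j\bar\gamma_i\bar\gamma_j$ is then $bb'\le4\beta^2$. Hence $\mathbb E\Gamma^2\le C\beta^2k^2$, and (3) finishes the proof. □

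We use three standard facts about relative entropy (see Boucheron et al. 2013).

* Pinsker's inequality gives $|\nu f-\mu f|\le\operatorname{osc}f\,\sqrt{\mathrm{KL}(\nu\|\mu)/2}$.
* The variational inequality states that $\nu f\le\ln\mu e^f+\mathrm{KL}(\nu\|\mu)$.
* If changing one coordinate changes $G:Z^m\to\mathbb R$ by at most $D$, then $\nu G\le Q^mG+D\sqrt{m\,\mathrm{KL}(\nu\|Q^m)/2}$.

The next lemma bounds the correlation of a random function with a sample in terms of a much smaller independent sample. Mutual information, denoted $\mathrm I$, enters linearly and not through its square root. The proof uses Lindeberg replacement in a soft maximum, as in Chatterjee (2005).

**Lemma 3.3** *Let $\tau,q$ be positive integers, $\Lambda=8\tau^2$, $m=q\Lambda$ and $a>0$. Let $Q$ be a probability measure on $Z$. Consider jointly distributed $(\varphi,\xi,W)$, where $\varphi:Z\to[-a,a]$ has $Q\varphi=0$, $\xi$ is real and bounded, and $W\in Z^m$ has law $\nu$. Suppose that a fixed function $H$ satisfies $y\varphi-\xi\le H(y)$ for all $y\in Z^q$. Then*
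$$\mathbb E\,W\varphi\le\frac{Q^qH+\mathbb E\xi}{\tau}+\frac{16a\tau}{m}\,\mathrm I\big((\varphi,\xi);W\big)+a\sqrt{\frac{2\,\mathrm{KL}(\nu\|Q^m)}m}.$$

*Proof* Let $\pi$ be the law of $(\varphi,\xi)$, let $\theta=1/(2\Lambda a)$, and put
$$G(x)=\ln\int\exp\Big(\theta\tau\sum_{i\le m}\varphi(x_i)-\theta m\xi\Big)d\pi .$$
Apply the variational inequality conditionally on $W$, and then the third fact with $D=2\theta\tau a$. This gives
$$\theta m(\tau\,\mathbb EW\varphi-\mathbb E\xi)\le Q^mG+\theta\tau a\sqrt{2m\,\mathrm{KL}(\nu\|Q^m)}+\mathrm I\big((\varphi,\xi);W\big).$$
It remains to show that $Q^mG\le\theta m\,Q^qH$.

Split the sum in $G$ into $q$ blocks of length $\Lambda$. One block at a time, replace $\tau\sum\varphi(x_i)$ by $\Lambda\varphi(y)$ with a fresh $y\sim Q$. After all $q$ replacements the logarithm is at most $\theta mH(y_1,\dots,y_q)$. So it suffices to show that no replacement decreases the expectation.

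Fix the other blocks and absorb them, together with $\xi$, into a tilted probability measure $\pi'$. The function $\int\varphi\,d\pi'$ has $Q$-mean zero, so in the remaining block we may replace $\varphi$ by $\psi=\varphi-\int\varphi\,d\pi'$. Then $Q\psi=0$ and $\theta\Lambda|\psi|\le1$. Put $v=\int Q\psi^2d\pi'$.

For $|t|\le1$ we have $1+t+t^2/3\le e^t\le1+t+t^2$. The upper estimate and Jensen's inequality give
$$\mathbb E\ln\int e^{\theta\tau\sum_{i\le\Lambda}\psi(x_i)}d\pi'\le\ln\int e^{\Lambda\theta^2\tau^2Q\psi^2}d\pi'\le2\Lambda\theta^2\tau^2v,$$
where the last step uses that the exponent is at most $1$. The lower estimate, with $\ln(1+t)\ge3t/4$ on $[0,1/3]$, gives
$$\mathbb E\ln\int e^{\theta\Lambda\psi(y)}d\pi'\ge\theta^2\Lambda^2v/4=2\Lambda\theta^2\tau^2v .\qquad\square$$

We will condition on the event of a large deviance, as in Marton (1986). The conditioned sample is exchangeable. We study it through its predictive distributions, in the manner of entropy proofs of de Finetti's theorem (Gavalakis and Kontoyiannis 2021).

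**Lemma 3.4** *Fix $u$ and $p\ge1$. If $T$ is exchangeable and its law has relative entropy at most $p$ with respect to $P^n$, then*
$$\mathbb E\Delta_T(u)\le C\Big(\beta\min\{\sqrt{p\ln n},\ \sqrt p+\ln^2n\}+\sqrt{p/n}\Big).\tag{4}$$

*Proof* For $0\le t<n$ let $\mathcal F_t=\sigma(z_1,\dots,z_t)$. Let $Q_t$ be the conditional law, given $\mathcal F_t$, of any one of the later entries, and put $\kappa_t=\mathbb E\,\mathrm{KL}(Q_t\|P)$. The measures $Q_t$ form a martingale. Together with the chain rule, this gives
$$\sum_t\kappa_t\le p,\qquad\mathbb E\,\mathrm{KL}(Q_{t'}\|Q_t)=\kappa_{t'}-\kappa_t\quad(t\le t').\tag{5}$$
In particular $\kappa_t$ is nondecreasing and $\kappa_{n-k}\le p/k$.

*Step 1: choice of scales.* Fix a constant $C_0$ with $4^jC_0\ge8(2j)^8$ for all $j\ge1$. Let $K_0$ be the power of two in $[C_0p,2C_0p)$, and let $K_j=4^jK_0$. If $K_0>n/4$, then (4) is trivial. Otherwise let $j^*\le\ln n$ be the last index with $K_{j^*}\le n/4$.

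For $1\le j\le j^*$, let $w_j$ be the power of two in $(x,2x]$, where $x=\min\{j,\sqrt{j^*}\}$. Put
$$m_j=K_j/w_j^4,\qquad\bar\kappa_j=\kappa_{n-K_j/8},\qquad p_j=K_j\bar\kappa_j.$$
Then $w_j\ge2$, and $8w_j^4$ divides $m_j$. Moreover
$$\sum_jw_j^{-2}\le3,\qquad\sum_jw_j^2\le4\ln^2n,\qquad\sum_jp_j\le11p.\tag{6}$$
The last bound holds because $\kappa_t\ge\bar\kappa_j$ on the disjoint intervals $[n-K_j/8,\,n-K_j/32)$.

By telescoping, some $k_j\in\{K_j+m_j,K_j+2m_j,\dots,2K_j\}$ satisfies
$$\kappa_{n-k_j+m_j}-\kappa_{n-k_j}\le\bar\kappa_j/w_j^4.\tag{7}$$
Set $k_0=K_0$, and note that $k_{j-1}-m_j\ge K_j/8$. Define
$$Y_j=\mathbb E\big[Q_{n-k_j}\ell_T-\ell_T(z_n)\big].$$
Exchangeability, Pinsker's inequality and $k_{j^*}>n/16$ give
$$\mathbb E\Delta_T(u)\le Y_{j^*}+\sqrt{8p/n}.$$

*Step 2: the first bound.* The sample $T_j=T^{\{1,\dots,k_j\}}$ is $\mathcal F_{n-k_j}$-measurable. Put $g_j=\ell_{T_j}-\ell_T$. By Lemma 3.2,
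$$Y_0=\mathbb E\big[g_0(z_n)-Q_{n-k_0}g_0\big]\le C\beta\sqrt p .$$
Now fix $j\ge1$. Write $Q,\mathcal F$ for $Q_{n-k_j},\mathcal F_{n-k_j}$, and $Q',\mathcal F'$ for the same objects at time $n-k_{j-1}$. Since $\mathbb E[Q'|\mathcal F]=Q$, Pinsker's inequality, (5) and Lemma 3.2 give
$$Y_j-Y_{j-1}=\mathbb E(Q'-Q)g_j\le\sqrt{\bar\kappa_j\,\mathbb E(\operatorname{osc}g_j)^2}\le C\beta\sqrt{p_j}.\tag{8}$$
By (6) and the Cauchy–Schwarz inequality, $Y_{j^*}\le C\beta\sqrt{p\ln n}$.

*Step 3: a sharper estimate of the increment.* Drop the index $j$ from $k_j,m_j,w_j,g_j$. Let $W$ be the last $m$ entries of $T$, and let $T'=T^{\{m+1,\dots,k\}}$. Thus $T'$ consists of $n-m$ entries that are $\mathcal F$-measurable, followed by $W$. Also $T_j=(T')^{\{1,\dots,m\}}$. Define $\mathcal F$-measurable functions on $\mathcal S$ by
$$\bar F(s)=\mathbb E[F_{T'}(s)|\mathcal F]=F_{T'}(s)+m(Q-W)\ell_s,\qquad\zeta(s)=\frac{\bar F(s)-\inf\bar F}m\ge0 .$$
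We have $\inf\bar F\ge\mathbb E[V_{T'}|\mathcal F]$. Lemma 3.2 applies to each of the pairs $(T',T_j)$ and $(T,T')$, and so
$$\mathbb E\zeta(s_{T_j})\le\frac{\mathbb EB_{T'}(s_{T_j})}m\le2\beta,\qquad\mathbb E\zeta(s_T)\le Y_j+\frac{\mathbb EB_{T'}(s_T)}m\le Y_j+4\beta w^4.\tag{9}$$

Take $\tau=w^2$, $\Lambda=8w^4$ and $q=m/\Lambda$. For $y\in Z^q$, let $T(y)$ be $T'$ with $W$ replaced by $\Lambda$ copies of each $y_i$. Then $F_{T(y)}(s)=\bar F(s)+m(y-Q)\ell_s$. For every $s$ it follows that
$$(y-Q)(\ell_{T_j}-\ell_s)-\zeta(s)\le H(y):=\frac{\inf\bar F-V_{T(y)}}m+(y-Q)\ell_{T_j}.\tag{10}$$
The map $y\mapsto\ell_{T(y)}$ is $\Lambda\beta$-stable. Exchanging each $y_i$ with an independent test point gives
$$Q^qH\le\mathbb E_{y\sim Q^q}(Q-y)\ell_{T(y)}\le\Lambda\beta.\tag{11}$$

Let $a=w\beta\sqrt{K_j}$. Put $\tilde s=s_T$ if $\operatorname{osc}g\le a$, and $\tilde s=s_{T_j}$ otherwise. Define
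$$\tilde g=\ell_{T_j}-\ell_{\tilde s},\qquad\varphi=\mathbb E[\tilde g-Q\tilde g\,|\,\mathcal F'],\qquad\xi=\mathbb E[\zeta(\tilde s)\,|\,\mathcal F'].$$
By (10), Lemma 3.3 applies conditionally on $\mathcal F$. Exchangeability, the chain rule, (5) and (7) bound its two entropy terms:
$$\mathrm I\big((\varphi,\xi);W\,|\,\mathcal F\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W|\mathcal F')\,\|\,P^m\big)=\sum_{i=0}^{m-1}\kappa_{n-k_{j-1}+i}\le m\bar\kappa_j,$$
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W|\mathcal F)\,\|\,Q^m\big)=\sum_{i=0}^{m-1}(\kappa_{n-k+i}-\kappa_{n-k})\le m\bar\kappa_j/w^4 .$$
We also have $\mathbb EW\varphi=\mathbb E(Q'-Q)\tilde g$ and $\zeta(\tilde s)\le\zeta(s_T)+\zeta(s_{T_j})$. With (9) and (11), Lemma 3.3 therefore yields
$$\mathbb E(Q'-Q)\tilde g\le\frac{Y_j}{w^2}+C\beta\Big(w^2+\frac{w^3p_j}{\sqrt{K_j}}+\frac{\sqrt{p_j}}w\Big).$$
The fourth moment bound of Lemma 3.2 controls the truncation error:
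$$\mathbb E(Q'-Q)(g-\tilde g)\le a^{-1}\sqrt{\bar\kappa_j\,\mathbb E(\operatorname{osc}g)^4}\le C\beta\sqrt{p_j}/w .$$

*Step 4: summation.* The identity in (8) now gives
$$(1-w_j^{-2})Y_j\le Y_{j-1}+C\beta\big(w_j^2+j^32^{-j}\sqrt p+\sqrt{p_j}/w_j\big).$$
Since $w_j\ge2$, (6) shows that $\prod_j(1-w_j^{-2})^{-1}\le C$. It also shows that $\sum_j\sqrt{p_j}/w_j\le\sqrt{33p}$. Iterating, we obtain $Y_{j^*}\le C\beta(\sqrt p+\ln^2n)$. □

*Proof of Theorem 2.4* Fix $u$ and put $p'=\ln(2N/\delta)$, so that $1\le p'\le2p$. Let $t$ be the right side of (4) at $p'$. The event $\{\Delta_T(u)>t\}$ is invariant under permutations. If it had probability at least $e^{-p'}$, then $P^n$ conditioned on it would contradict Lemma 3.4.

For the lower tail, put $J_P=\Omega+\mathcal R_{L,P}$ and observe that
$$\Delta_T(u)\ge\inf_sJ_P(u,s)-V_T/n.$$
The right side has nonnegative mean, and changing one entry of $T$ changes it by at most $1/n$. By McDiarmid's inequality it is below $-\sqrt{p'/(2n)}$ with probability at most $e^{-p'}$.

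Take a union bound over both tails and over an $\epsilon$-net of at most $N$ points. Theorem 2.3 extends the result to all of $\mathcal U$. □

*Proof of Theorem 2.7* It suffices to give a separate example for each of the four terms in (2), truncated at $1$.

For $\epsilon>0$, Example 2.6 gives the term $\sqrt{\beta n\epsilon}$. For the term $\epsilon$, keep the same $\mathcal U$, $d$ and $P$, let $\mathcal S$ be a point, and take $\Omega=0$ and $L=\min\{1,\epsilon\}z_u$.

For the term $\sqrt{p/n}$, let $\mathcal U=\{1,\dots,N\}$ with the discrete metric, and let $\mathcal S$ be a point. Take $\Omega=0$, $L=z_u$ and $P$ uniform on $\{0,1\}^N$. Put $t=\frac14\sqrt{n\min\{p,n\}}$. The standard estimate $2^{-n}\binom nj\ge e^{-4(n/2-j)^2/n}/(n+1)$ shows that a given coordinate contains at most $n/2-t$ ones with probability at least
$$e^{-p/2-1}/(n+1)\ge4\delta/N.$$
Some coordinate does so with probability at least $1-e^{-4\delta}>\delta$. Every joint minimizer then has deviance at least $t/n$. This also proves (2) when $p\ge n/4$.

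It remains to obtain the term $\beta\sqrt p$ when $p<n/4$. The minimizer will place weight of order $\beta\sqrt p$ on a coordinate that vanishes on the whole sample. A rare extreme feature also drives the example of Dewasurendra (2026). Here the weight must be chosen by minimization, and it must stay stable on samples where many coordinates nearly vanish. A quadratic program will share the weight stably among $O(\ln n)$ such coordinates. A memorized copy of the sample will switch the weight off before more appear.

*The construction.* Put
$$b=\Big\lfloor\log_2\frac N{4\delta}\Big\rfloor,\quad r=\sqrt b,\quad h=\lceil\log_2n\rceil+4,\quad\eta=h^{-1/2},\quad R=r/\eta,\quad M=2^{n-b}.$$
For $n\ge n_0$ we have $p\le b\le n/2$ and $hR\le b/4$. Let $\mathcal U=\{1,\dots,N\}$, and let $P$ be uniform on $Z=\{0,1\}^{N\times M}$. For $D\subset Z$ define
$$\omega_u(D)=\min_{I\subset\{1,\dots,M\},\ |I|=h}\big|\{z\in D:z_{ul}=1\text{ for some }l\in I\}\big|,$$
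$$\chi_u(D)=\min\big\{1,\ (4\omega_u(D)/b-1)_+\big\}.$$
Quantities like $\omega_u$ govern list decoding from erasures (Guruswami 2003). Adding a point to $D$ changes $\chi_u(D)$ by at most $4/b$.

Let $\mathcal S$ consist of the pairs $s=(D,\pi)$ with $D\subset Z$, $\pi\in\mathbb R_+^M$ and $\|\pi\|_1\le1$. Write $v_l=\pi_l^2+2\eta\pi_l$, so that $\|v\|_1\le2$. With $\alpha=\min\{\beta/60,\,1/(12r)\}$, set
$$L((u,s),z)=\alpha\Big(10\cdot\mathbf 1_{z\notin D}+r\chi_u(D)\sum_lz_{ul}v_l\Big),$$
$$n\Omega(u,s)=\alpha\Big(5|D|+r^2\chi_u(D)\big(\|v\|_1+(1-\|\pi\|_1)^2-1\big)+\mathbf 1_{\chi_u(D)=0}\|\pi\|_1\Big).$$
Then $0\le L\le\alpha(10+2r)\le1$. The criterion is Lipschitz for a large multiple of the discrete metric, and every covering number of $\mathcal U$ is at most $N$.

*The minimizer for fixed $u$.* Let $c_l$ be the number of sample entries with $z_{ul}=1$. Put
$$y_l=1+c_l/r,\qquad\Phi(\pi)=\sum_ly_lv_l+(1-\|\pi\|_1)^2.$$
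Then
$$F_T(D,\pi)/\alpha=10\,|\{i:z_i\notin D\}|+5|D|+r^2\chi_u(D)\big(\Phi(\pi)-1\big)+\mathbf 1_{\chi_u(D)=0}\|\pi\|_1 .$$
Let $D_T$ be the set of points of $T$. The first two terms exceed their value at $D_T$ by at least $5|D\triangle D_T|$. The minimum of the other two over $\pi$ is $r^2\chi_u(D)(\min\Phi-1)$. Since $0\le\min\Phi\le1$, this differs from its value at $D_T$ by at most $4|D\triangle D_T|$. So the minimizer has $D=D_T$.

If $\chi_u(D_T)=0$, then $\pi=0$. Otherwise $\pi$ minimizes the strictly convex function $\Phi$, whose optimality conditions give
$$\pi_l=(t/y_l-\eta)_+,\qquad v_l=\big((t/y_l)^2-\eta^2\big)_+,\qquad t+\sum_l(t/y_l-\eta)_+=1.\tag{12}$$
Here $0<t\le1$, so $v_l=0$ whenever $c_l\ge R$. In both cases the minimizer is unique. The same description holds for samples of size $n-1$ if the penalty $n\Omega$ is kept.

*Stability.* Delete one entry of $T$, and mark the resulting quantities with a minus sign. Let $v$ and $v^-$ be given by (12). They enter the loss only through $\chi v$ and $\chi^-v^-$, so this is harmless when $\chi$ or $\chi^-$ is zero. The loss changes by at most
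$$\alpha\big(10+2r|\chi-\chi^-|+r\chi^-\|v-v^-\|_1\big).\tag{13}$$

Suppose $\chi^->0$. Then $\omega_u(D_{T^-})>b/4\ge hR$, so the set $I=\{l:c_l^-<R\}$ has fewer than $h$ elements. Both $v$ and $v^-$ are supported on $I$.

We have $y_l^-\le y_l\le(1+1/r)y_l^-$, and the last equation in (12) then gives $t^-\le t\le(1+1/r)t^-$. Thus $t/y_l$ and $t^-/y_l^-$ are within a factor $1+1/r$ of each other. Consequently
$$\|v-v^-\|_1\le\frac3r\sum_{l\in I}(t^-/y_l^-)^2\le\frac3r\sum_{l\in I}(\pi_l^-+\eta)^2\le\frac3r(2+2h\eta^2)=\frac{12}r .$$
So (13) is at most $30\alpha$ in all cases. Replacing an entry therefore changes the loss by at most $60\alpha\le\beta$.

*The deviance.* Put $x=N2^{-b}\in[4\delta,8\delta)$. Some pair $(u,l)$ has count zero with probability at least $1-e^{-x}\ge3\delta/2$. We exclude three events.

1. Some $u$ has two counts below $R$. This has probability at most $N\big(M2^{-n}(n+1)^R\big)^2\le N2^{-3b/2}$.
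2. For some $u$ and some $h$ coordinates $l$, at most $b/2$ sample entries have a one in any of them. This has probability at most $NM^hn^{b/2}2^{-h(n-b/2)}\le N2^{-2b}$.
3. Two sample entries coincide. This has probability at most $n^22^{-M}\le2^{-2b}$.

Their total probability is at most $24\delta\,2^{-b/2}<\delta/2$. So with probability greater than $\delta$, a zero count exists and none of the three events occurs.

In that case $\chi_u(D_T)=1$ for every $u$, and joint minimization chooses $u$ to minimize $\min\Phi$. If $u$ has no count below $R$, then $\min\Phi=1$. If it has one such count $c$, then
$$\min\Phi=\min_{\pi\ge0}\big[(1+c/r)(\pi^2+2\eta\pi)+(1-\pi)^2\big].$$
The value at $c=0$ is strictly less than $1$ and strictly less than the value at any $c>0$. Every joint minimizer therefore chooses a $u$ with a zero count $c_l$.

By (12), $t=(1+\eta)/2$, the weight $v_l$ is at least $1/4$, and all other weights vanish. The empirical risk is zero. The true risk is at least
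$$\alpha r/8\ge\min\{\beta\sqrt p/480,\ 1/96\}.\qquad\square$$

## 4 Discussion

Minimization enters twice through Lemma 3.1. It converts continuity of the criterion into approximate continuity of the deviance, which takes the place of the continuity hypothesis of Hush et al. It also makes the effects of $k$ random duplications add up like a random walk, which is why $\beta p$ becomes $\beta\sqrt p$. Neither use needs a norm or a convex structure on the stable space. Both need stability on samples with repeated points, which is part of the usual definition.

The upper bound concerns exact minimizers and the loss that is actually minimized. It does not by itself bound the deviance of a second loss, such as the clipped loss of a machine trained with the hinge loss. The example that attains $\beta\sqrt p$ is not convex, so it gives no lower bound for convex criteria. Finally, we have proved optimality only for large $n$ and $p\ge\ln^4n$. For smaller $p$ Theorem 2.4 still applies, but we do not know the exact order of the stability term.
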